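# Quadratic bounds for scaling the Markov Cluster algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Markov Cluster (*MCL*) algorithm is run on large sparse graphs by pruning its iterands, which is expected to be harmless when the clusters are small. This expectation is shown to fail in the worst case, for expansion 2 and every fixed inflation $r>1$. There are undirected graphs with $N$ nodes, maximum degree 4 and weights of $O(\log^2N)$ bits on which the process settles in $O(\log\log N)$ steps into clusters of size $O(\log N)$. Yet on these graphs every pruning rule that retains a largest entry of each column must keep $\Omega(N^2/\log^2N)$ entries of one iterand, or break up the clusters of a fixed fraction of the nodes. For simple graphs without loops, with $O(N)$ edges and clusters of bounded size, a truly subquadratic algorithm of any kind would yield one for the Orthogonal Vectors problem.

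The exponent 2 is attained. A randomized algorithm finds the clustering in $N^{2+o(1)}$ operations on every input that settles in $o(\log N)$ steps. The same bound for $O(\log N)$ steps would give triangle detection in almost quadratic time.

*Mathematics Subject Classification:* 05C85, 62H30, 68Q17, 68W20.

*Keywords and Phrases:* Graph clustering, Markov matrix, inflation, pruning, lower bounds, importance sampling.

## 1. Introduction

Van Dongen's *MCL* algorithm [4] alternately squares a stochastic matrix and inflates it. Inflation raises the entries to a power $r>1$ and rescales the columns. The matrices fill up even if the input graph is sparse, so a step takes $O(N^3)$ operations with standard multiplication. Section 10 of [4] therefore keeps only the $n$ largest entries of each column, which makes a step linear in $N$ for fixed $n$. It argues, with experimental support, that this is safe when the clusters are not much larger than $n$.

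This report asks how far the cubic cost can be lowered if the clustering has to remain that of the exact process. It concentrates on the inputs that look most favourable: sparse undirected graphs on which the process converges quickly to small clusters.

The first result is an unconditional lower bound for pruning. The rule that selects the entries may see the whole graph, know the correct answer, and divide its budget over the columns as it likes. It is only required to retain a largest entry of each column. On certain weighted graphs of degree 4, with clusters of logarithmic size, such a rule must keep $\Omega(N^2/\log^2N)$ entries of one iterand. The cause is that a small entry can win because its competitor is later spread thinly. Pruning makes the competitor thick again.

The second result concerns simple graphs without added loops, which is the default setting in [4]. These examples have $O(N)$ edges and clusters of bounded size. Keeping the $n$ largest entries fails on them for all $n\le N^{1-\varepsilon}$. Moreover, any algorithm that clusters them in time $O(N^{2-\varepsilon})$ solves the Orthogonal Vectors problem in truly subquadratic time, in every dimension that is subpolynomial in the number of vectors.

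The third result is an upper bound with the same exponent. For every input, the $t$-th iterand can be approximated in $N^2C^t(\log N)^{O(1)}$ operations, with any fixed $\ell_1$ error per column. The constant $C$ depends only on $r$. This is $N^{2+o(1)}$ for $t=o(\log N)$. A last example shows that with $O(\log N)$ steps the problem is at least as hard as detecting a triangle in a dense graph.

Later work developed the theory of the process [5, 6], parallel implementations based on pruning [1], and faster variants that compute a different clustering [11]. I know of no earlier lower bound for pruning rules. The best general upper bound that I know comes from fast matrix multiplication, and is $N^{9/4+o(1)}$ per step by [10]. The algorithm given here uses no fast multiplication. It samples two-step paths in the manner of Cohen and Lewis [3]. What is new is a choice of sampling weights whose errors stay small through all later expansions and inflations. This choice was suggested by Lozanovskii's factorization theorem for lattice norms [8].

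The conjecture that Orthogonal Vectors needs almost quadratic time, and its use for maximum inner product search, are discussed in [2, 7, 13]. It used to be derived from the Strong Exponential Time Hypothesis, which has recently been reported false (see [9]). That part of the second result is therefore stated as a reduction, and nothing else depends on the conjecture.

Section 2 fixes terminology and proves three general lemmas. Section 3 gives the lower bound for pruning, and Section 4 treats simple graphs. Section 5 describes the algorithm, and Section 6 concerns its dependence on $t$. Open questions make up the last section.

## 2. Basic terminology

The inflation parameter $r>1$ is fixed, and implied constants may depend on it. Stochastic means column stochastic, and $M(v,u)$ is the flow from $u$ to $v$. Inequalities between matrices are entrywise. The entrywise power is written $X^{\circ r}$, and $J$ and $\mathbf 1$ are the all-one matrix and vector. The Markov matrix of a graph is its weight matrix with the columns rescaled to sum 1.

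The matrix $\Gamma X$ is $X^{\circ r}$ with its columns rescaled to sum 1. The **iterands** of a stochastic matrix $M$ are $M_0=M$ and $M_{s+1}=\Gamma(M_s^2)$. For a probability vector $p$ of length $N$,

$$N^{1-r}\le\sum_v p(v)^r\le(\max p)^{r-1}.\tag{2.1}$$

In particular, inflation never decreases the largest entry of a column.

**Definition 1** Put $f_0=(2\cdot4^r)^{-1/(r-1)}$, so that $f_0<1/4$. The process **settles by time $t$** if there is a map $\sigma$ on the nodes, with $\sigma\circ\sigma=\sigma$, such that $M_t(\sigma x,x)\ge1-f_0$ for all $x$.

The following is Lemma 5 of [4], adapted to general $r$.

**Lemma 1** *If the process settles by time $t$, then it does so by every later time, with the same $\sigma$, and $M_s(\sigma x,x)\to1$ for all $x$. The clusters are thus the fibres of $\sigma$.*

**Proof** Suppose all entries $(\sigma x,x)$ are at least $1-f$, with $f\le f_0$. After squaring they are at least $1-2f$. After inflation the rest of the column has mass at most $(2f/(1-2f))^r\le(4f)^r\le f/2$. □

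**Lemma 2** *Let $0<\delta<1$, and put $\theta=\delta/(8(4r)^t)$ and $\eta=(\theta/(8N^2))^{r/(r-1)}$. Let $A,B$ be stochastic $N\times N$ matrices with $A\le e^\theta B+\eta J$ and $B\le e^\theta A+\eta J$. Then corresponding columns of $A_t$ and $B_t$ are within $\ell_1$ distance $\delta$.*

**Proof** Call two stochastic matrices $\alpha$-close if the two inequalities hold with $e^\alpha$ in place of $e^\theta$. Let $A,B$ be $\alpha$-close, with $\alpha\le1$. Since $JA=J$ and $BJ\le NJ$,

$$A^2\le e^\alpha BA+\eta J\le e^{2\alpha}B^2+4N\eta J.$$

For $x,y\ge0$ one has $(x+y)^r\le e^{r\theta}x^r+(2y/\theta)^r$, as is seen by comparing $y$ with $\theta x$. Also $(8N\eta/\theta)^r=\eta N^{-r}$. With $\beta=r(2\alpha+\theta)$ this gives

$$(A^2)^{\circ r}\le e^\beta(B^2)^{\circ r}+\eta N^{-r}J,$$

and the same with $A,B$ interchanged.

Let $Z_A,Z_B\ge N^{1-r}$ be the sums of a given column in the two powered matrices. Summing the interchanged inequality gives $Z_B\le e^\beta Z_A+\eta Z_B$, so $Z_B\le e^{\beta+\theta}Z_A$. Dividing by $Z_A$, and arguing symmetrically, shows that $A_1,B_1$ are $\alpha'$-close for $\alpha'=2\beta+\theta$.

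Now $\alpha'+\theta\le4r(\alpha+\theta)$. By induction $A_t,B_t$ are $\delta/4$-close. The distance between their columns is at most $2(e^{\delta/4}-1+N\eta)\le\delta$. □

**Definition 2** A **sink** of a stochastic matrix $P$ is a node $z$ with $P(z,z)=1$. The matrix has **depth $L$** if the other nodes are divided into layers $0,\dots,L-1$, such that each of their arcs leads to a higher layer or to a sink.

**Lemma 3** *Let $P$ have depth $L$ and rational entries with common denominator $q$, and let $\Lambda$ be a positive integer. The underlying undirected graph of $P$ can be given integer weights at most $q\Lambda^L$ such that its Markov matrix is entrywise within $N/\Lambda$ of $P$.*

**Proof** If $u$ is in layer $i$, give the edge corresponding to the arc $u\to v$ weight $q\Lambda^iP(v,u)$. Give the loops at the sinks weight $q\Lambda^L$. At each node, the edges that come from incoming arcs weigh at most $N/\Lambda$ times as much in total as those that come from outgoing arcs. □

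## 3. A lower bound for pruning

**Definition 3** To **prune** a stochastic matrix is to set some entries to zero, retaining at least one largest entry of each column, and to rescale the columns. In a **pruned process**, $\tilde M_0$ is a pruning of $M$, and $\tilde M_{s+1}$ is a pruning of $\Gamma(\tilde M_s^2)$.

Pruning commutes with inflation, so this also covers pruning directly after expansion. It includes the column pruning of [4] and all rules that discard the entries below a threshold. The property used below is that pruning never increases the ratio of an entry to the largest entry in its column.

**Theorem 1** *Let $b\ge2$ and $T\ge1$ be integers, put $\ell=2^T$ and $m=b^\ell$, and let $m$ exceed a constant depending on $r$. There is a connected undirected graph with $N$ nodes, $4\ell m\le N\le5\ell m$, with at most $2b$ neighbours per node and integer weights of $O(\ell\log N)$ bits, for which the following hold.*

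*i) The exact process settles by time $O(\log\log N)$. Its clusters are connected and have at most $3\ell$ nodes. Among them are $\ell m$ pairs $\{x,z_x\}$ with attractor $z_x$.*

*ii) Suppose that the iterand $\tilde M_T$ of a pruned process has at most $\varepsilon m^2$ nonzero entries. Then all but a fraction $81\varepsilon$ of these pairs are separated, in the sense that $\tilde M_s(z_x,z_x)\to1$ and $\tilde M_s(z_x,x)\to0$. If each column of $\tilde M_T$ has at most $m/81$ nonzero entries, then all these pairs are separated.*

The pairs contain at least two fifths of the nodes. For $b=2$ the degree is 4, and $\Omega(N^2/\log^2N)$ entries are needed to preserve half of the pairs. For fixed $\ell$ the degree is $O(N^{1/\ell})$, the clusters have bounded size, the weights are polynomial, and $\Omega(N^2)$ entries are needed.

**Proof** First a matrix $P$ of depth $2\ell$ is defined. Its second half is a butterfly network with nodes $(a,i)$, where $a\in\{1,\dots,b\}^\ell$ is called the row and $\ell\le i\le2\ell$ is the layer. The nodes $(a,2\ell)$ are sinks. For $i<2\ell$, the node $(a,i)$ has arcs to the $b$ nodes $(a',i+1)$ for which $a'$ agrees with $a$ outside coordinate $i-\ell+1$. Their probabilities are proportional to $1+\beta$ if $a'=a$ and to 1 otherwise, where $\beta=1/\lceil\ell r^T\rceil$.

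In front of each row $a$, put a complete binary tree with $\ell$ leaves in layer 0 and its root in layer $T$. Continue from the root by a path to $y_a=(a,\ell)$. Direct all these arcs towards $y_a$. Each leaf $x$ also has an arc to a private sink $z_x$, whose probability is $\lambda$ times that of its tree arc. Choose $\lambda$ such that

$$6/m\le\lambda^{r^T}\le7/m.$$

Each row accounts for $5\ell-T-1$ nodes. Since $\ell\le\log_2m$, both $r^T$ and $1/\beta$ are $(\log N)^{O(1)}$. So $\lambda$ can be chosen such that $P$ has a common denominator $N^{O(1)}$. The graph is obtained from Lemma 3 with $\Lambda=N^c$, for a large constant $c$.

*The exact process.* Apart from the loops at sinks, there is at most one directed path between two nodes. Let $u$ be a node of row $a$ other than a leaf or a sink. Column $u$ of $P_s$ is supported on the nodes reached from $u$ in $2^s$ steps. Its entry in row $a'$ of the network is proportional to $(1+\beta)^{-r^sh(a,a')}$, where $h$ is Hamming distance. This follows by induction, because the distances add along paths and the normalizing constants agree within a layer.

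In particular, all entries of column $y_a$ of $P_T$ are at most $(1+\beta)^{\ell r^T}/m<3/m$. For a leaf $x$ of row $a$, column $x$ of $P_T$ has two nonzero entries, at $z_x$ and $y_a$, with ratio $\lambda^{r^T}$. After the next expansion, the entry at $z_x$ is therefore at least twice any other.

From time $T+1$ on, all flow is at the sinks and expansion changes nothing. In each column the largest entry exceeds the others by a factor at least $1+\beta$, and inflation raises this factor to the power $r$. After $O(\log\log N)$ steps all largest entries are at least $1-f_0/2$. A leaf $x$ goes to $z_x$, and the other non-sinks of row $a$ go to $(a,2\ell)$. Lemma 2, with $\delta=f_0/2$, proves i).

*Stray entries in a pruned process.* Call an entry of $\tilde M_s$ stray if the same entry of $P_s$ is zero, and let $\eta_s$ be the largest stray entry. Then $\eta_0\le N^2/\Lambda$. If $P_{s+1}(v,u)=0$, every term of $\tilde M_s^2(v,u)$ has a stray factor, so this entry is at most $2N\eta_s$. Every column has an entry at least $1/N$, so $\eta_{s+1}\le(2N^2\eta_s)^r$. For large $c$ it follows that

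$$\eta_s\le2^{-s}N^{-3}\quad\text{for all }s.$$

In particular $\tilde M_s(z_x,z_x)\to1$.

Fix a leaf $x$ of row $a$, and write $z=z_x$. The entry $(x,x)$ is stray, and so is $(z,w)$ for $w\ne x,z$. Hence

$$\tilde M_s^2(z,x)\le\tilde M_s(z,x)+2\eta_s.\tag{3.1}$$

If column $w$ has only one entry that is not stray, at $w'$, then

$$\tilde M_s^2(w',x)\ge(1-N\eta_s)\,\tilde M_s(w,x).\tag{3.2}$$

*The first $T$ steps.* For $s\le T$, the entries of column $x$ that are not stray are at $z$ and at the node $v_s$ of layer $2^s$ on the way to $y_a$. I claim that $v_s$ carries the largest entry, and that the ratio $\lambda_s$ of the entry at $z$ to that at $v_s$ satisfies

$$\lambda_s\le\lambda^{r^s}+O(r^sN^{-2}).$$

This holds for $s=0$. Suppose it holds for some $s<T$. The entry at $v_s$ is then at least $1/3$. By (3.1) and (3.2), the ratio after expansion is at most $\lambda_s+O(N^{-2})$. This is below 1, because $\lambda\le1-1/(2r^T)$. Thus $v_{s+1}$ carries the only largest entry and cannot be pruned, and $\lambda_{s+1}\le(\lambda_s+O(N^{-2}))^r$. The $r$-th power is $r$-Lipschitz on $[0,1]$, and summing the geometric series of errors gives the claim.

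Consequently $\tilde M_T(y_a,x)\ge1/3$ and $\tilde M_T(z,x)\le8/m$.

*The later steps.* Suppose that column $y_a$ of $\tilde M_T$ has at most $m/81$ nonzero entries. One of them is at least $81/m$. So column $x$ of $\tilde M_T^2$ has an entry at least $27/m$, while its entry at $z$ is at most $9/m$.

Let $\rho_s$ be the ratio of $\tilde M_s(z,x)$ to the largest entry of its column. Then $\rho_{T+1}\le1/3$. For $s>T$ that largest entry is not stray, so it is at a sink. Inequalities (3.1) and (3.2) now give

$$\rho_{s+1}\le\big(\rho_s+O(2^{-s}N^{-2})\big)^r.$$

The bracket stays below $1/2$, and hence $\rho_s\to0$. All pairs of row $a$ are separated.

Finally, if $\tilde M_T$ has at most $\varepsilon m^2$ nonzero entries, at most $81\varepsilon m$ of the columns $y_a$ have more than $m/81$. □

**Remark** The proof uses only that the Markov matrix is within $N^{-c'}$ of $P$, for a large constant $c'$. The theorem thus remains true if unit loops are added after scaling up the weights.

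**Remark** The condition on the largest entry cannot simply be dropped from Definition 3. Suppose a process settles by time $t$, and choose for each $x$ a walk of length $2^t$ to $\sigma x$. At time $s$, cut these walks into pieces of length $2^s$, and keep only the entries that join the ends of a piece. This rule reaches the correct limit with at most $2^tN$ entries per iterand. It does so by knowing the answer beforehand.

## 4. Simple graphs and arbitrary algorithms

The **Orthogonal Vectors** problem asks, for two lists $A,B$ of at most $n$ subsets of $\{1,\dots,d\}$, whether some $a\in A$ is disjoint from some $b\in B$. In this section $n$ is large and $d=d(n)$ satisfies $\log_2n\le d\le n^{o(1)}$. Put $K=\lceil f_0^{-1/(r-1)}\rceil$. For $r=2$ this is 32.

**Theorem 2** *Fix $0<\gamma\le r-1$. From $A,B$ one can construct, in time $n^{1+\gamma+o(1)}$, a simple graph without loops that has $N=n^{1+\gamma+o(1)}$ nodes and $O(N)$ edges. It contains two nodes $a,a^*$ for each $a\in A$.*

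*If at most one pair in $A\times B$ is disjoint, the process settles by time $O(\log d)$ and all clusters have at most $K+2$ nodes. Moreover, $a$ then lies in the cluster with attractor $a^*$ if and only if it meets every set in $B$.*

**Proof** Use $d$ new ground elements to pad every $a$ to size $d$. Give the members of $A$ distinct binary names of length $2d-1$. Take the nodes $a$, $a^*$ and $b$, for $a\in A$ and $b\in B$, and add $D=10d-1$ **hubs**:

- Two hubs for each of the $2d$ ground elements. They are joined to the $a$ that contain the element and to the $b$ that do not.
- One hub for each position in a name and each bit. It is joined to $a$ and $a^*$ if the name of $a$ has that bit in that position.
- Another $2d+1$ hubs, joined to all of $A$.

Give each hub new private neighbours until it has degree $\Delta=\lceil n^{1+\gamma}\rceil$. These neighbours, the nodes $a^*$ and the members of $B$ are the **targets**. Attach $K$ pendant paths of length two to each target. A target and the far ends of its paths form a **cell**. The numbers of nodes and edges are both $\Theta(D\Delta)$.

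Let $c(a,y)$ be the number of hubs common to $a$ and $y$. Then $c(a,a^*)=2d-1$, and $c(a,b)=2d$ if $a$ and $b$ are disjoint. For all other targets $c(a,y)\le2d-2$. So each $a$ has a unique best target, and different members of $A$ have different best targets.

The graph is bipartite. One side consists of $A$ and the cells, the other of the hubs and the middle nodes of the paths. After the first expansion the two sides evolve separately.

*The side of the hubs.* Consider a middle node whose target has degree $g\ge K$. Its column of $M^2$ has a diagonal entry at least $1/2$, and $g-1$ other nonzero entries, each $1/(2g)$. After inflation the others have mass at most $g^{1-r}\le f_0$.

A hub has at most $3n$ neighbours that are not private. Its column of $M^2$ has a diagonal entry at least $1/(2K+2)$, and all other entries are at most $3n/\Delta$. After inflation they have mass $O((n/\Delta)^{r-1})=o(1)$. This side therefore settles by time 1 into singletons.

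*An ideal process on the other side.* Define $P_1$ as follows.

- The column of a target is proportional to $(K^r,1,\dots,1)$ on its cell, with $K^r$ at the target.
- The column of a far end has $1/2$ at that node and $1/2$ at its target.
- The column of $a\in A$ is supported on the targets and is proportional to $c(a,\cdot)^r$.

Put $P_{s+1}=\Gamma(P_s^2)$. All cells evolve in the same way. For $s\ge1$, let $f_s$ and $g_s$ be the masses away from the target in the column of a target and of a far end, respectively. Then $f_1\le f_0$ and $g_1=1/2$. Expansion raises $f_s$ to at most $2f_s$, so $f_{s+1}\le f_s/2$ as in Lemma 1. It changes $g_s$ to at most $f_s+g_s^2\le1/2$. The target then has a largest entry, so $g_{s+1}\le f_s+g_s/2$. Both masses are below $f_0/4$ after a bounded number of steps.

The restriction of column $a$ of $P_s$ to the cell of $y$ is proportional to $c(a,y)^{r^s}$ times a vector that depends only on $s$. After $O(\log d)$ steps, the cell of the best target has all but $1/N$ of the mass. One more step puts mass at least $1-f_0/2$ on that target. This is the clustering asserted in the theorem.

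*Comparison.* I claim the following for every fixed $s\ge1$. Where $P_s$ is positive, $M_s$ agrees with it up to a factor $1\pm n^{-\gamma+o(1)}$. The other entries of $M_s$, called stray, are at most $\varepsilon_s/N$, where

$$\varepsilon_s=n^{-\gamma r^{s-1}+o(1)}.$$

There is one exception: the entries of $M_1$ on $A\times A$ are only bounded by $n^{o(1)}/N$, and are not counted as stray.

For $s=1$, note that column $a$ of $M^2$ is proportional to $c(a,\cdot)$. These numbers are at most $D$, and at least $\Delta/2$ targets have $c(a,y)\ge1$. The column of a target is proportional to $K+O(D/\Delta)$ on the diagonal, to 1 at its far ends, and to at most $2D/\Delta$ elsewhere. The columns of the far ends are exact. Since $\gamma\le r-1$, the claim holds.

Suppose it holds for $s$. The positive entries of $P_s$ are $n^{\pm o(1)}/N$ in the columns of $A$, and are bounded below by constants in the cells. So the row sums of $M_s$ on this side are at most $n^{o(1)}$. The terms with a stray factor then contribute at most $\varepsilon_sn^{o(1)}/N$ to any entry of $M_s^2$. For $s=1$, the remaining terms with an exceptional factor contribute at most $n^{1+o(1)}/N^2$, which obeys the same bound.

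All other terms match those of $P_s^2$ within the stated relative error. The positive entries of $P_s^2$ are at least $n^{-o(1)}/N$, so for them the additive error is a relative error of at most $n^{-\gamma+o(1)}$. By (2.1), inflation maps an entry $\xi/N$ to at most $\xi^r/N$. This bounds the new stray entries, and also their share of the column sums. The claim follows for $s+1$.

For $t=O(\log d)$ and $\delta=f_0/2$, Lemma 2 has $\theta=n^{-o(1)}$ and $\eta=N^{-O(1)}$. Its hypothesis thus holds for $M_s$ and $P_s$ at a sufficiently large fixed $s$. So the true process settles with the same $\sigma$ as the ideal one. □

**Corollary 1** *For every $\varepsilon>0$ there are arbitrarily large simple graphs without loops, with $O(N)$ edges, that settle by time $O(\log\log N)$ into clusters of at most $K+2$ nodes, and that have the following property. If each column of $M_1$ is pruned to its $n'$ largest entries, for any $n'\le N^{1-\varepsilon}$, then at least $N^{1-\varepsilon}$ nodes never again send flow to their true attractors.*

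**Proof** Take $|A|=n$, $B$ empty, $d=\lceil\log_2n\rceil$ and $\gamma\le\varepsilon$. Since $c(a,a')\ge2d+1$ for all $a,a'\in A$, the $n$ largest entries of column $a$ of $M_1$ lie in $A$. After pruning, flow from $A$ never leaves $A$. □

**Corollary 2** *Let $0<\varepsilon<1$. Suppose that a randomized algorithm finds, in time $O(N^{2-\varepsilon})$, the clustering of every simple graph with $O(N)$ edges that settles by time $O(\log d)$ into clusters of at most $K+2$ nodes. Then Orthogonal Vectors in dimension $d$ has a randomized algorithm with running time $n^{2-\varepsilon/2+o(1)}$.*

**Proof** One disjoint pair is isolated by subsampling, following the idea of [12]. For each $i\le\log_2n+2$, keep each $a$ with probability $2^{-i}$. Then, for each $j\le\log_2n+2$, keep each $b$ with probability $2^{-j}$.

Sampling $k$ objects at a rate between $1/(4k)$ and $1/(2k)$ leaves exactly one with probability at least $1/8$. Apply this first to the $a$ that have a disjoint partner, and then to the partners of the survivor. If a disjoint pair exists, some sampled instance has exactly one with probability at least $1/64$.

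Apply Theorem 2, with $\gamma\le\varepsilon/4$, to all sampled instances. Stop any run that exceeds its time bound. Answer yes if some run separates a node $a$ from $a^*$. If there is no disjoint pair, every graph satisfies the promise and no correct run does this. Majority votes and repetition make the error small. □

## 5. Computing the process in almost quadratic time

An operation here is an arithmetic operation, a comparison, a real power, or the drawing of a uniform random number.

**Theorem 3** *There are a constant $C=C(r)$ and a randomized algorithm with the following property. Given a stochastic $N\times N$ matrix $M$, an integer $t\ge1$ and $0<\delta<1$, it returns a matrix whose columns are all within $\ell_1$ distance $\delta$ of those of $M_t$, with probability at least $1-1/N$. It uses*

$$N^2\,C^t\,(\delta^{-1}\log N)^{O(1)}$$

*operations.*

If the process settles by time $t$, take $\delta=1/4$. The largest entry of column $x$ of the output is then at $\sigma x$, so the clustering is found exactly.

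It is not enough to approximate each product in $\ell_1$. A small error can be funnelled into one node by a later expansion, and then defeat a column that is spread thinly. The accuracy of a product must be measured by its effect on the rest of the computation, most of which has not yet been done. The four lemmas below show that it suffices to know the future *left* factors. The order of evaluation can be chosen so that these are available.

### Contexts

**Definition 4** A **context** $\Phi$ is a sequence of operations on a nonnegative $N\times N$ matrix. Each is of one of the forms

$$X\mapsto LX\ \ (L\text{ positive}),\qquad X\mapsto XR\ \ (R\text{ nonnegative}),\qquad X\mapsto X^{\circ r}.$$

The last operation is left multiplication by $\mathbf 1^T$, and all other factors are $N\times N$. If there are $h$ powers, the **degree** is $p=r^h$. Omitting the right multiplications gives a scalar function $\Psi$ of a column vector.

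**Lemma 4** *Each coordinate of $\Phi(X)^{1/p}$ is monotone, positively homogeneous and subadditive in $X$.*

**Proof** At every stage each entry has the form $\varphi(X)^q$, where $\varphi$ has these three properties and $q$ is the product of the powers applied so far. A power preserves this form. So does a nonnegative linear combination, by Minkowski's inequality. □

Let $u$ be a positive vector, and let $u=u^{(0)},u^{(1)},\dots,u^{(k)}=\Psi(u)$ be its successive images. A right multiplication leaves it unchanged. Define positive probability vectors $\pi^{(i)}$ backwards from $\pi^{(k)}=1$. If $u^{(i+1)}=Lu^{(i)}$, put

$$\pi^{(i)}(y)=\sum_z\pi^{(i+1)}(z)\,W(z,y),\qquad W(z,y)=\frac{L(z,y)\,u^{(i)}(y)}{u^{(i+1)}(z)}.$$

The rows of $W$ sum to one. For the other operations put $\pi^{(i)}=\pi^{(i+1)}$. Finally write $\pi_u=\pi^{(0)}$ and $\Pi_u=u\,(\pi_u/u)^T$, with entrywise division. None of this depends on the right factors of $\Phi$.

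**Lemma 5** *For every nonnegative matrix $X$ and positive vector $g$,*

$$\Phi(\Pi_uX)\le\Phi(X),\tag{5.1}$$

$$\Psi(u\circ g)\le\Psi(u)\sum_z\pi_u(z)\,g(z)^p.\tag{5.2}$$

**Proof** Put $w^{(i)}=\pi^{(i)}/u^{(i)}$ and $\Pi^{(i)}=u^{(i)}(w^{(i)})^T$. Let $O$ be the operation leading from stage $i$ to stage $i+1$. Then

$$O(\Pi^{(i)}X)\le\Pi^{(i+1)}O(X).$$

For a right multiplication this is an equality. For a left multiplication it is also an equality, because $(w^{(i)})^T=(w^{(i+1)})^TL$. For a power it is Jensen's inequality,

$$\Big(\sum_y\pi^{(i)}(y)\frac{X(y,x)}{u^{(i)}(y)}\Big)^r\le\sum_y\pi^{(i)}(y)\frac{X(y,x)^r}{u^{(i)}(y)^r}.$$

All operations are monotone and $\Pi^{(k)}=1$, so (5.1) follows.

Write the image of $u\circ g$ at stage $i$ as $u^{(i)}\circ g_i$, and let $p_i$ be the product of the remaining powers. A power leaves $\sum_z\pi^{(i)}(z)g_i(z)^{p_i}$ unchanged. A left multiplication has $g_{i+1}=Wg_i$, and does not increase this sum, again by Jensen's inequality. At the last stage the sum is $\Psi(u\circ g)/\Psi(u)$. □

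By (5.1), an error that is a small multiple of $\Pi_uX$ is harmless. Sampling will achieve such an error in the rows $z$ where $\pi_u(z)$ is not much below $1/N$. A few vectors $u$ suffice to serve all rows. Call the ratio of the largest to the smallest entry of a positive matrix its **spread**.

**Lemma 6** *Suppose that the left factors of $\Phi$ have spread at most $\kappa$. With $m\le1+p\log_2(N\kappa)$ evaluations of $u\mapsto\pi_u$, one can find positive vectors $u_1,\dots,u_m$ such that every $z$ has $\pi_{u_j}(z)\ge1/(3N)$ for some $j$.*

**Proof** Start with $u_1=\mathbf 1$. Let $S_j$ be the set of $z$ not served by $u_1,\dots,u_j$. If it is nonempty, obtain $u_{j+1}$ by multiplying $u_j$ by $4^{1/p}$ on $S_j$. Since $\pi_{u_j}(S_j)\le1/3$, inequality (5.2) gives $\Psi(u_{j+1})\le2\Psi(u_j)$.

If $z\in S_j$, then $u_{j+1}\ge4^{j/p}e_z$, and therefore

$$4^j\,\Psi(e_z)\le\Psi(u_{j+1})\le2^j\,\Psi(\mathbf 1).$$

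Powers fix $\mathbf 1$ and $e_z$, and the first left factor satisfies $L\mathbf 1\le N\kappa\,Le_z$. Hence $0<\Psi(\mathbf 1)\le(N\kappa)^p\Psi(e_z)$, and $j\le p\log_2(N\kappa)$. □

### Sampling one product

**Lemma 7** *Let $\Phi$ be as in Lemma 6, with $k$ operations, and suppose that it is known except for its right factors. Let positive matrices $U,V$ and numbers $0<\theta,\zeta<1$ be given, and write $X=UV$. In $N^2(kp\,\theta^{-1}\log(N\kappa/\zeta))^{O(1)}$ operations one can compute a matrix $\tilde X$ such that, with probability at least $1-\zeta$,*

$$X\le\tilde X\quad\text{and}\quad\Phi(\tilde X)\le e^\theta\,\Phi(X).$$

*The spread of $\tilde X$ is always at most the product of the spreads of $U$ and $V$.*

**Proof** Find $u_1,\dots,u_m$ by Lemma 6, at a cost of $O(kN^2)$ each. Put $\xi=\theta/(4p(m+1))$.

Let $u$ be one of these vectors, and let $w=\pi_u/u$. Compute $w^TU$ and $w^TX=(w^TU)V$. For a column $x$, consider the distribution

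$$q(z)=\frac{w(z)\,X(z,x)}{(w^TX)(x)}.$$

To sample from it, draw $y$ with probability proportional to $(w^TU)(y)V(y,x)$. Then draw $z$ with probability proportional to $w(z)U(z,y)$. After $O(N^2)$ operations for the tables of partial sums, each sample costs $O(\log N)$.

Let $\hat q$ be the empirical distribution of $S$ samples. By Bernstein's inequality,

$$|\hat q(z)-q(z)|\le\xi\Big(q(z)+\frac1{3N}\Big)$$

except with probability $2\exp(-\xi^2S/(9N))$. With $S=O(N\xi^{-2}\log(mN/\zeta))$, this holds for all $u,x,z$ together with probability at least $1-\zeta$. In that event the number $q^+=(\hat q(z)+\xi/(3N))/(1-\xi)$ satisfies

$$q(z)\le q^+\le q(z)+4\xi\Big(q(z)+\frac1{3N}\Big).$$

For each row $z$, use a vector $u$ with $\pi_u(z)\ge1/(3N)$, and set $\tilde X(z,x)=q^+\,(w^TX)(x)/w(z)$. For this $u$,

$$\frac{(w^TX)(x)}{3N\,w(z)}\le u(z)\,(w^TX)(x)=(\Pi_uX)(z,x).$$

It follows that

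$$X\le\tilde X\le X+4\xi\Big(X+\sum_{j=1}^m\Pi_{u_j}X\Big).\tag{5.3}$$

Lemma 4 and (5.1) give $\Phi(\tilde X)\le(1+4\xi(m+1))^p\,\Phi(X)\le e^\theta\Phi(X)$.

Finally, clip the entries of $\tilde X$ to the interval from $N\min U\min V$ to $N\max U\max V$. This interval contains all entries of $X$. Clipping therefore preserves (5.3), and it bounds the spread. □

### The algorithm

**Proof of Theorem 3** Replace $M$ by $M'=(1-\eta)M+\eta J/N$, where $\eta$ is given by Lemma 2 for error $\delta/2$. It suffices to approximate $M'_t$ within $\delta/2$. The matrix $M'$ has spread at most $\kappa_0=N/\eta$, and $\log\kappa_0=O(t+\log(N/\delta))$. Put $\theta=\delta/(4(4r)^t)$.

The algorithm computes positive diagonal matrices $D_0,\dots,D_{t-1}$, which serve as normalizers. They define matrices that are never formed exactly:

$$F_0=M',\qquad H_s=(F_s^2)^{\circ r},\qquad F_{s+1}=H_sD_s^{-1}.$$

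Stage $s$ knows $D_0,\dots,D_{s-1}$. It finds a matrix $Y_s$ with

$$H_s\le Y_s,\qquad\mathbf 1^TY_s\le e^\theta\,\mathbf 1^TH_s,\tag{5.4}$$

and takes the column sums of $Y_s$ as the diagonal of $D_s$.

To do so, unfold the definition of $H_s$ into a binary tree of $2^{s+1}-1$ products, with $M'$ at every leaf. Evaluate the tree depth first, always finishing the left factor of a product before starting on the right factor. Different occurrences of the same $F_i$ are evaluated separately.

Consider the moment when a product $UV$ is due. Regard the column sums at the root as a function $\Phi$ of this product, with all earlier results substituted and all remaining operations exact. An ancestor whose right factor contains the product contributes a left multiplication, by a positive matrix that has already been computed. An ancestor whose left factor contains it contributes a right multiplication. So do the matrices $D_i^{-1}$.

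Thus $\Phi$ is a context with known left factors, with $O(t)$ operations and degree at most $r^t$. Apply Lemma 7 with accuracy $2^{-t}\theta$ and $\zeta=1/(t2^tN)$. The replacement decreases no entry at the root, and it multiplies each column sum by at most $\exp(2^{-t}\theta)$. There are fewer than $2^t$ replacements in a stage, so (5.4) holds. All stages succeed with probability at least $1-1/N$.

For the cost, suppose that all computed versions of $F_s$ have spread at most $\kappa_s$. Then $Y_s$ and the diagonal of $D_s$ have spread at most $\kappa_s^{2r}$, so one may take $\kappa_{s+1}=\kappa_s^{4r}$. Hence $\log\kappa_s\le(4r)^t\log\kappa_0$ throughout. The at most $t2^t$ calls of Lemma 7 stay within the stated bound.

For the accuracy, suppose that $F_s$ is entrywise within a factor $e^{\alpha_s}$ of $M'_s$. By (5.4) one may take $\alpha_{s+1}=4r\alpha_s+\theta$, starting from $\alpha_0=0$. So $\alpha_t\le(4r)^t\theta=\delta/4$. The output is the stochastic matrix

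$$Y_{t-1}D_{t-1}^{-1}\ge F_t\ge e^{-\delta/4}M'_t.$$

Its columns are within $2(1-e^{-\delta/4})\le\delta/2$ of those of $M'_t$. □

## 6. The dependence on the number of steps

The factor $C^t$ in Theorem 3 becomes polynomial in $N$ when $t$ reaches the order of $\log N$. By the next theorem, replacing it by $2^{o(t)}$ would give triangle detection in $n^{2+o(1)}$ operations.

**Theorem 4** *From a simple graph $H$ on $n$ nodes one can construct, in $O(n^2)$ operations, an undirected graph on $9n$ nodes with integer weights of $O(\log n)$ bits. It settles by time $O(\log n)$ into clusters of at most two nodes, and the clustering shows which nodes of $H$ lie in a triangle.*

**Proof** Define a matrix $P$ of depth 4. For each node $a$ of $H$, take nodes $a_0,\dots,a_3$ and sinks $a_4,a_0^*,\dots,a_3^*$. Put $\tau=1/(10n)$. Give probability $\tau$ to the arcs $a_i\to b_{i+1}$, for $i\le2$ and $b$ adjacent to $a$, and to the arcs $a_3\to a_4$. For $i=1,2,3$, the remaining mass of $a_i$ goes to $a_i^*$. The remaining mass of $a_0$ is divided between $a_4$ and $a_0^*$ in the ratio $1:(1+\beta)$. Here $1/\beta$ is an integer of size $n^{O(1)}$ with $(1+\beta)^r\le1+\tau^{4r}/2$.

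For $i=1,2,3$, column $a_i$ always has mass at least $9/10$ at $a_i^*$. In column $a_0$ of $P_1$, the entries at $a_4$ and $a_0^*$ have ratio $1:(1+\beta)^r$. Their total is at least $9/10$, since inflation does not decrease the sum of the two largest entries [4, Lemma 3].

All positive entries of $P_1$ are at least $\tau^{2r}$. The second expansion therefore adds at least $\tau^{4r}$ to the entry $(a_4,a_0)$ if $a$ lies in a triangle, and adds nothing otherwise. It adds nothing to $(a_0^*,a_0)$. So $a_4$ carries the largest entry of column $a_0$ exactly when $a$ lies in a triangle.

All flow is now at the sinks, and each column has a largest entry that exceeds the others by a factor $1+n^{-O(1)}$. After $O(\log n)$ further steps these entries are at least $1-f_0/2$. Apply Lemma 3 with $\Lambda=n^{O(1)}$, and then Lemma 2. □

## 7. Conclusions and further research

Small degree, small clusters and fast convergence together do not make pruning safe. For processes that settle in $O(\log\log N)$ steps, a pruning rule that retains the column maxima can be forced to store $N^2/(\log N)^{O(1)}$ entries, while $N^2(\log N)^{O(1)}$ operations always suffice to find the clustering.

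These are worst-case statements, and they leave the experimental success of pruning untouched. Theorem 1 uses weights with a wide range. Theorem 2 uses nodes of high degree and the absence of loops. For arbitrary algorithms only reductions have been proved. The constants in Theorem 3 are too large for the algorithm to compete with pruning as it stands.

**Questions**

- Is there an analogue of Theorem 1 for simple graphs of bounded degree, with a unit loop at each node?
- If a sparse graph settles in $O(\log\log N)$ steps, can all but one percent of its nodes be placed correctly in truly subquadratic time?
- How small can the constant $C$ in Theorem 3 be made for $r=2$?
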